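\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ph}{\hat{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}

\title{{\LARGE\bf Minimum-Energy Control of Unknown Linear Systems:\\
Distribution-Free Guarantees and Their Sample Complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic minimum-energy control (SMEC) problem seeks the cheapest input that places the terminal state of a linear system in a target set with probability at least $1-\delta$. We solve it from experiments when both the dynamics and the law of the additive noise are unknown. The noise is only assumed to be independent of the input and i.i.d.\ across experiments. It need not have moments or a density. For semialgebraic targets, such as balls and polytopes, we construct a set of inputs that, with high confidence, all satisfy the original chance constraint. After enough experiments, the least energy in this set is at most the known-model optimum at risk $\delta/2$. With $n$ states, $m\le n$ inputs, horizon $T$ and sufficiently strong excitation, order $n\min\{n,mT\}/\delta$ experiments suffice up to a logarithmic factor, uniformly over all systems and noise laws. For ball targets, $\delta\le1/4$ and $3\le n\le2^{mT}$, this order is necessary, even for adaptive experiments. The construction is not computationally efficient, so for compact convex targets we also give a convex program with the same safety guarantee and a weaker optimality guarantee. Finally, we extend the risk estimate to algebraically parametrized feedback policies of bounded energy.
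\end{abstract}

\section{Introduction}
Steering a linear system to a prescribed state with the least input energy is one of the first control problems that was solved directly from data \cite{baggio2019,baggio2021}. Under process noise, exact arrival has to be replaced by a chance constraint on the terminal state. Sharma and Katewa \cite{sk,sk0} study the resulting stochastic minimum-energy control (SMEC) problem for Gaussian noise. For unknown dynamics, \cite{sk} substitutes maximum-likelihood estimates into the model-based solution, and bounds the cost error and constraint violation through system-dependent constants. To restore the constraint, it adds a conformal calibration step. That step assumes that the final input is exchangeable with the experimental inputs, which an optimized input generally is not (see Section~\ref{sec:example}). Distribution-free designs are listed in \cite{sk} as future work.

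With a known model, a distribution-free theory exists. The scenario approach \cite{cg08,calafiore} and sample approximation \cite{luedtke,cg11} enforce a chance constraint using a number of noise samples that does not depend on the noise law. With an unknown model, one sees only residuals, which mix noise with model error. Existing methods deal with this through further assumptions. These include recorded disturbances \cite{pan}, bounded disturbances \cite{teutsch}, Gaussian noise \cite{sasfi}, light tails \cite{coulson}, a bounded density \cite{nazeri}, or a regular cost together with a convergent regression estimate \cite{kannan}. Identification rates under heavy tails also rest on tail or moment conditions \cite{yang}. Sign-perturbed sums \cite{sps} give exact parameter confidence regions for symmetric noise, but the size of these regions depends on the noise law.

Two obstacles suggest that some such assumption is needed. If the noise is widely spread, no fixed number of experiments estimates the model to a given accuracy. If the noise has atoms, an arbitrarily small model error can change the violation probability by a constant. We show that no assumption on the noise law is needed. We never bound the model error in norm. Instead, we select a model whose residuals look independent of the applied inputs, and prove that its error, however large, has little effect on the probability of reaching the target.

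Our contributions are as follows.
\begin{enumerate}
\item For semialgebraic targets, we estimate the violation probability of all candidate inputs at once, with an error bound that does not depend on the system matrices or the noise law. This yields inputs that satisfy the true chance constraint and compete with the known-model optimum at a slightly smaller risk (Theorems~\ref{thm:risk} and~\ref{thm:control}).
\item For ball targets, we prove lower bounds that cover adaptive experiments. Under the dimension and excitation conditions of Corollary~\ref{cor:minimax}, the optimal number of experiments is $n\min\{n,mT\}/\delta$, up to a logarithmic factor.
\item For compact convex targets, we give a safe convex program in the raw data. It costs no more than a scenario program that knows the model and the noise samples and searches the convex hull of the experimental inputs (Theorem~\ref{thm:convex}).
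\item We extend the risk estimate to trajectory specifications and algebraically parametrized feedback policies of bounded energy, still using open-loop experiments (Theorem~\ref{thm:feedback}).
\end{enumerate}

Estimation by minimum distance from independence is due to Manski \cite{manski}, and its asymptotic theory under regularity conditions is developed in \cite{brown}. The analysis of minimum-distance estimates through Vapnik--Chervonenkis (VC) classes is also classical \cite{devroye}. Our new steps are Lemmas~\ref{lem:smooth} and~\ref{lem:shift}, which turn approximate independence into a risk bound at each individual input.

\emph{Notations}: The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\Phi$ is the standard normal distribution function. For $a,b\ge0$, we write $a\approx_\alpha b$ if $|\sqrt a-\sqrt b|\le\alpha$. Errors add along a chain of such relations. If $\nu$ is a measure of total mass $\nu_0$, the triangle inequality in $L^2(\nu)$ gives
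\begin{equation}\label{eq:avg}
a_y\approx_\alpha b_y\ \text{ for all }y
\quad\Longrightarrow\quad
\int a_y\,d\nu(y)\ \approx_{\alpha\sqrt{\nu_0}}\ \int b_y\,d\nu(y).
\end{equation}

\section{Problem Formulation}
Let
\begin{equation}\label{eq:system}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m .
\end{equation}
Put $d\triangleq mT$ and stack the inputs as $u=(u(T-1),\dots,u(0))\in\R^d$. The terminal state is
\begin{equation}\label{eq:model}
x=Cu+\xi,\qquad C=C_T(A,B)\triangleq\begin{bmatrix}B&AB&\cdots&A^{T-1}B\end{bmatrix},
\end{equation}
where $\xi$ collects the effects of $x(0)$ and $w(0),\dots,w(T-1)$. The matrices $A,B$ and the law of $\xi$ are unknown. An experiment applies an input and records the terminal state.

\begin{assumption}\label{as:noise}
Each run of the system uses a fresh copy of $\xi$, independent of the applied input and of all earlier runs.
\end{assumption}

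This assumption holds throughout. The law of $\xi$ is arbitrary. In particular, the noise within a run may be biased, dependent and nonstationary.

For a known target $K\subseteq\R^n$, the \emph{risk} of an input and the optimal SMEC cost are
\[
R(u)\triangleq\Pb\{Cu+\xi\notin K\},\qquad
J^*(\delta)\triangleq\inf\{\|u\|^2:R(u)\le\delta\}.
\]
A weighted energy $\sum_tu(t)^\top Qu(t)$ with $Q\succ0$ reduces to this one by a change of input coordinates. A ball centered at $x_f$ gives the absolute-error chance constraint of \cite{sk}.

\begin{assumption}\label{as:target}
Membership in $K$ is determined by the signs of $\ell\ge1$ polynomials of degree at most $g\ge1$. We set $\kappa\triangleq\ell g$.
\end{assumption}

A ball has $\kappa=2$, and a polytope with $\ell$ facets has $\kappa=\ell$. Convexity is not required.

To define the sample complexity, fix $0<\eta\le\delta<1$, $\beta\in(0,1)$, a control budget $J>0$ and an experiment budget $J_e\in(0,\infty)$. A \emph{method} chooses inputs $u^{(1)},\dots,u^{(N)}$, possibly at random and in response to earlier outcomes, and then returns an input $\hat u$. It must satisfy $\E\sum_i\|u^{(i)}\|^2\le NJ_e$ on every system. The method \emph{solves SMEC} if
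\[
\Pb\{\|\hat u\|^2\le J\ \text{ and }\ R(\hat u)\le\delta\}\ge1-\beta
\]
for every system and noise law that admit an input of energy at most $J$ and risk at most $\delta-\eta$. We denote by $N^*$ the least number of experiments with which some method solves SMEC.

\section{Data-driven Framework}
\subsection{Experiments and Data}
We perform two independent batches of $N$ experiments. Each experiment applies $\sigma v$, with $v\sim\mathcal N(0,I_d)$, and records $x$. Its expected energy is $d\sigma^2$. For each experiment we also draw an independent \emph{dummy input} $v'\sim\mathcal N(0,I_d)$, which is never applied. We write $\Ph_1$ and $\Ph_2$ for the empirical laws of the triples $(v,v',x)$ in the two batches. The true probability of an event about $(v,v',x)$ refers to a fresh triple, with all data-dependent parameters held fixed.

In the construction and the proofs we take $\sigma=1$. The general case follows on replacing $B$ by $\sigma B$ and $u$ by $u/\sigma$.

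The method uses a model class $\mathcal M$ containing $C$. There are two choices, each with two dimension parameters:
\[
\begin{array}{lll}
\text{unstructured:}&\mathcal M=\R^{n\times d},&D_1=nd,\quad D_2=n+d;\\[1mm]
\text{structured:}&\mathcal M=\{C_T(A',B'):A'\in\R^{n\times n},\,B'\in\R^{n\times m}\},&D_1=D_2=n(n+m).
\end{array}
\]
The candidate inputs form the cone $\mathcal U\triangleq\{M^\top y:M\in\mathcal M,\ y\in\R^n\}$, which equals $\R^d$ in the unstructured case. This restriction loses nothing. The orthogonal projection of any input onto $\operatorname{Range}(C^\top)$ lies in $\mathcal U$, has the same risk, and has no larger energy. Define
\[
\epsilon_j\triangleq2\sqrt{\frac{6D_j\log(800\kappa TN)+\log(32/\beta)}{N}},\qquad j=1,2.
\]

\subsection{Input-Swapping Approach}
The residual of the true model is independent of the input. Hence its joint law with $v$ equals its joint law with $v'$. We look for a model that has this property approximately.

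\emph{Step 1 (model).} Choose $\hat C\in\mathcal M$ such that the residual $r=x-\hat Cv$ satisfies
\begin{equation}\label{eq:test1}
\Ph_1\{r+Lv+z\notin K\}\ \approx_{2\epsilon_1}\ \Ph_1\{r+Lv'+z\notin K\}
\end{equation}
for all $z\in\R^n$ and all $L=(M-\hat C)(a_1I+a_2\theta\theta^\top)$ with $M\in\mathcal M$, $\theta\in\mathcal U$ and $a_1,a_2\in\R$.

\emph{Step 2 (correction along a direction).} For each unit vector $\theta\in\mathcal U$, put $s=\theta^\top v$ and $s'=\theta^\top v'$. Choose $b_\theta\in\R^n$ such that $r_\theta=x-\hat Cv-b_\theta s$ satisfies
\begin{equation}\label{eq:test2}
\Ph_2\{s\in\mathcal I,\ r_\theta+ls+z\notin K\}\ \approx_{2\epsilon_2}\ \Ph_2\{s'\in\mathcal I,\ r_\theta+ls'+z\notin K\}
\end{equation}
for all $l,z\in\R^n$ and all closed intervals $\mathcal I$, including $\R$.

\emph{Step 3 (risk estimate).} For $u=\|u\|\theta\in\mathcal U$, with any fixed $\theta$ when $u=0$, set
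\begin{equation}\label{eq:Rhat}
\hat R(u)\triangleq\Ph_2\{r_\theta+\hat Cu+\|u\|b_\theta\notin K\}.
\end{equation}

If no candidate passes a test, we take zero. By the Tarski--Seidenberg theorem, the tests are semialgebraic conditions on the data and the candidates. All choices can therefore be made semialgebraic, and hence measurable.

We first show that the tests can be passed, and that their conclusions carry over to the true law.

\begin{lemma}[\emph{Validity of the tests}]\label{lem:tests}
Under Assumption~\ref{as:target}, the following hold with probability at least $1-\beta$.
\begin{enumerate}
\item Step 1 has a solution, and Step 2 has a solution for every $\theta$.
\item For the chosen solutions, \eqref{eq:test1} and \eqref{eq:test2} hold for the true probabilities, with errors $4\epsilon_1$ and $4\epsilon_2$.
\item For all $u\in\mathcal U$, we have $\hat R(u)\approx_{\epsilon_2}\Pb\{r_\theta+\hat Cu+\|u\|b_\theta\notin K\}$.
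\end{enumerate}
\end{lemma}
\begin{proof}
We use two known results. First, suppose that a class of events cuts out at most $S$ subsets from any $2N$ points, and let $\Ph$ be the empirical law of $N$ i.i.d.\ samples. The relative VC inequalities \cite[Thm.~5.1]{bbl} state that each of $\sup_E(\Pb E-\Ph E)/\sqrt{\Pb E}$ and $\sup_E(\Ph E-\Pb E)/\sqrt{\Ph E}$ exceeds $\epsilon$ with probability at most $4Se^{-N\epsilon^2/4}$. Since $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max\{a,b\}}$, we obtain
\begin{equation}\label{eq:vc}
\Ph E\approx_\epsilon\Pb E\ \text{ for all }E,\quad\text{except with probability at most }8Se^{-N\epsilon^2/4}.
\end{equation}
Second, $q$ polynomials of degree at most $g'$ in $p$ variables take at most $(8eg'q)^p$ sign patterns. This is a weak form of Warren's bound \cite[Cor.~2.1]{gj}.

Consider the events in \eqref{eq:test1}, with $\hat C$ also free. They have $2nd+d+n+2$ parameters in the unstructured case and $3n(n+m)+2n+2$ in the structured case. Both numbers are at most $6D_1$. Next, condition on the first batch and consider the events in \eqref{eq:test2}, with $\theta$ and $b_\theta$ also free. They have $d+3n+2$ or $n(n+m)+4n+2$ parameters, which is at most $6D_2$. Unbounded intervals create no new subsets of a finite sample.

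In both families, membership of a triple in an event is decided by at most $3\ell$ polynomials of degree at most $6gT$ in the parameters. Counting the two sides of each test gives $S\le2(800\kappa TN)^{6D_j}$. Thus \eqref{eq:vc} holds for family $j$ with $\epsilon=\epsilon_j$, except with probability $\beta/2$. Assume that it holds for both.

For $\hat C=C$ we have $r=\xi$, so the two events in \eqref{eq:test1} have equal true probability. Hence $C$ passes Step 1. For the chosen $\hat C$, let $\Delta=C-\hat C$. The candidate $b_\theta=\Delta\theta$ gives $r_\theta=\xi+\Delta(I-\theta\theta^\top)v$, which is independent of $(s,s')$. Hence it passes Step 2. Claim 2 follows by applying \eqref{eq:vc} to both sides of each test. Claim 3 holds because the event in \eqref{eq:Rhat} belongs to the second family.
\end{proof}

\section{Safety and Sub-optimality of the Data-driven Approach}
A model error affects the predicted risk in two ways. It adds a Gaussian term to the residuals, and it shifts the predicted terminal state. The next two lemmas bound these effects. They hold for every Borel set $K$.

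\begin{lemma}[\emph{Effect on the residuals}]\label{lem:smooth}
Let $\xi,v,v'$ be independent, with $v,v'$ standard Gaussian, and let $r=\xi+\Delta v$. Let $\Pi$ be an orthogonal projector. Suppose that
\[
\Pb\{r+\Delta Wv+z\notin K\}\approx_\alpha\Pb\{r+\Delta Wv'+z\notin K\}
\]
for all $z$ and all $W\in\{-I,\ \Pi-I,\ -\Pi/2\}$. Then, for all $z$,
\[
\Pb\{\xi+z\notin K\}\approx_{3\alpha}\Pb\{\xi+\Delta\Pi v+z\notin K\}.
\]
\end{lemma}
\begin{proof}
For $\Sigma\succeq0$, put $F_\Sigma(z)=\Pb\{\xi+\Delta\Sigma^{1/2}v+z\notin K\}$. All relations below hold for every $z$. The hypothesis says that $F_{(I+W)^2}\approx_\alpha F_{I+W^2}$. The three values of $W$ give
\[
F_0\approx_\alpha F_{2I},\qquad
F_\Pi\approx_\alpha F_{2I-\Pi},\qquad
F_{I-3\Pi/4}\approx_\alpha F_{I+\Pi/4}.
\]
For $\Sigma'\succeq0$ we have $F_{\Sigma+\Sigma'}(z)=\E F_\Sigma(z+\Delta(\Sigma')^{1/2}v)$. By \eqref{eq:avg}, we may therefore add the same $\Sigma'$ to both indices of a relation. Adding $I-\Pi/4$ in the third relation gives $F_{2I-\Pi}\approx_\alpha F_{2I}$. Hence
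$F_0\approx_\alpha F_{2I}\approx_\alpha F_{2I-\Pi}\approx_\alpha F_\Pi$.
\end{proof}

\begin{lemma}[\emph{Effect on the prediction}]\label{lem:shift}
Let $\zeta,s,s'$ be independent, with $s,s'\sim\mathcal N(0,1)$, and let $r=\zeta+\psi s$ for a vector $\psi$. Suppose that
\[
\Pb\{s\in\mathcal I,\ r-\psi s+z\notin K\}\approx_\alpha\Pb\{s'\in\mathcal I,\ r-\psi s'+z\notin K\}
\]
for all $z$ and all closed intervals $\mathcal I$. Then, for all $z$ and all $\rho\ge0$,
\[
\Pb\{\zeta+z+\rho\psi\notin K\}\approx_{4\lceil\rho\rceil\alpha}\Pb\{\zeta+z\notin K\}.
\]
\end{lemma}
\begin{proof}
Put $F(z)=\Pb\{\zeta+z\notin K\}$ and $G(z)=\Pb\{r+z\notin K\}$. The hypothesis reads
\begin{equation}\label{eq:slab}
\E[\mathbf 1_{\mathcal I}(s)]\,F(z)\approx_\alpha\E[\mathbf 1_{\mathcal I}(s')\,G(z-\psi s')].
\end{equation}
For $a\in[0,1]$, the density of $\mathcal N(a,1/2)$ with respect to $\mathcal N(0,1)$ is
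\[
\phi_a(s)=\sqrt2\exp\big(a^2-(s-2a)^2/2\big)\le\sqrt2\,e<4 .
\]
For $y>0$, the set $\{\phi_a\ge y\}$ is a closed interval or is empty. Also $\phi_a=\int_0^4\mathbf 1\{\phi_a\ge y\}\,dy$. Integrating \eqref{eq:slab} over these intervals and using \eqref{eq:avg}, we get
\[
F(z)\approx_{2\alpha}\bar G(z-a\psi),\qquad\text{where }\bar G(z)\triangleq\E\,G(z-\psi s'/\sqrt2).
\]
In particular, $F(z+a\psi)\approx_{2\alpha}\bar G(z)\approx_{2\alpha}F(z)$ for all $z$ and all $a\in[0,1]$. Splitting $\rho$ into $\lceil\rho\rceil$ steps of length at most one completes the proof.
\end{proof}

We now combine the three lemmas.

\begin{theorem}[\emph{Distribution-free bound on the risk}]\label{thm:risk}
Let Assumptions~\ref{as:noise} and~\ref{as:target} hold. For every $C\in\mathcal M$, every law of $\xi$ and every $N\ge1$, with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
\Big|\sqrt{\hat R(u)}-\sqrt{R(u)}\Big|\le\Gamma(u)\triangleq12\epsilon_1+\Big(29+\frac{16\|u\|}{\sigma}\Big)\epsilon_2
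\qquad\text{for all }u\in\mathcal U .
\end{equation}
\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{lem:tests}. Fix $u=\rho\theta\in\mathcal U$ with $\rho=\|u\|$, and define
\[
\Delta=C-\hat C,\qquad
\zeta=\xi+\Delta(I-\theta\theta^\top)v,\qquad
\psi=\Delta\theta-b_\theta,\qquad
z_u=\hat Cu+\rho b_\theta .
\]
Then $\zeta,s,s'$ are independent, $r_\theta=\zeta+\psi s$, and $Cu=z_u+\rho\psi$. We have
\begin{align*}
R(u)=\Pb\{\xi+Cu\notin K\}
&\approx_{12\epsilon_1}\Pb\{\zeta+z_u+\rho\psi\notin K\}&&(a)\\
&\approx_{16\lceil\rho\rceil\epsilon_2}\Pb\{\zeta+z_u\notin K\}&&(b)\\
&\approx_{12\epsilon_2}\Pb\{r_\theta+z_u\notin K\}&&(c)\\
&\approx_{\epsilon_2}\hat R(u).&&(d)
\end{align*}
Step $(a)$ is Lemma~\ref{lem:smooth} with $\Pi=I-\theta\theta^\top$ and $\alpha=4\epsilon_1$. The three matrices $\Delta W$ that it needs appear in \eqref{eq:test1} with $M=C$. Step $(b)$ is Lemma~\ref{lem:shift} with $\alpha=4\epsilon_2$, using \eqref{eq:test2} with $l=-\psi$. Step $(c)$ is Lemma~\ref{lem:smooth} applied to $r_\theta=\zeta+\psi s$ with the scalar projector $\Pi=1$, using \eqref{eq:test2} with $\mathcal I=\R$. Step $(d)$ is claim 3 of Lemma~\ref{lem:tests}. Adding the errors and using $\lceil\rho\rceil\le\rho+1$ gives \eqref{eq:main}.
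\end{proof}

Because \eqref{eq:main} holds for all inputs at once, we can optimize over them. Define
\[
\hat{\mathcal F}\triangleq\Big\{u\in\mathcal U:\sqrt{\hat R(u)}+\Gamma(u)\le\sqrt\delta\Big\},\qquad
\hat J\triangleq\inf_{u\in\hat{\mathcal F}}\|u\|^2 .
\]

\begin{theorem}[\emph{Safety and sub-optimality}]\label{thm:control}
Let Assumptions~\ref{as:noise} and~\ref{as:target} hold. There is an absolute constant $c$ such that, for every $C\in\mathcal M$ and every law of $\xi$, the following hold with probability at least $1-\beta$.
\begin{enumerate}
\item Every $u\in\hat{\mathcal F}$ satisfies $R(u)\le\delta$.
\item Suppose that
\begin{equation}\label{eq:N}
N\ge c\,\frac{\delta}{\eta^2}\Big(D_1+\frac{J}{\sigma^2}D_2\Big)\log\frac{2\kappa TN}{\beta}.
\end{equation}
Then, for every $u\in\R^d$ with $\|u\|^2\le J$ and $R(u)\le\delta-\eta$, the set $\hat{\mathcal F}$ contains an input of energy at most $\|u\|^2$. In particular, if $J^*(\delta-\eta)<J$, then
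\[
J^*(\delta)\le\hat J\le J^*(\delta-\eta).
\]
\end{enumerate}
Consequently, $N^*\le2N$ whenever \eqref{eq:N} holds with $\sigma^2=J_e/d$.
\end{theorem}
\begin{proof}
Claim 1 is immediate from \eqref{eq:main}. For claim 2, replace $u$ by its projection onto $\operatorname{Range}(C^\top)$, so that $u\in\mathcal U$. Since $D_2\le2D_1$, condition \eqref{eq:N} with $c$ large enough gives $\Gamma(u)\le\eta/(4\sqrt\delta)$. Hence
\[
\sqrt{\hat R(u)}+\Gamma(u)\le\sqrt{\delta-\eta}+\frac{\eta}{2\sqrt\delta}\le\sqrt\delta ,
\]
so $u\in\hat{\mathcal F}$. For the last statement, return any point of $\hat{\mathcal F}$ with energy at most $J$, or zero if there is none.
\end{proof}

We note three features of this result.
\begin{itemize}
\item Condition \eqref{eq:N} involves no noise level, stability margin or Gramian. The comparison with the known-model optimum uses the same target $K$, without shrinking or enlarging it.
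\item The bound is linear in $J/\sigma^2$, so inputs far outside the range of the data can be certified. By contrast, reweighting $\mathcal N(0,\sigma^2I)$ to mean $u$ uses weights with second moment $\exp(\|u\|^2/\sigma^2)$.
\item The unstructured version uses only the relation $x=Cu+\xi$. It therefore covers time-varying systems and, by stacking the recorded states, joint constraints along a trajectory.
\end{itemize}

\section{Fundamental Limit on the Number of Experiments}
We next show that the number of unknown parameters must enter the sample size, however strong or adaptive the experiments are.

\begin{theorem}[\emph{Lower bounds}]\label{thm:lower}
Let $K$ be a closed ball of positive radius. Let $n\ge3$, $\delta\le1/4$, $\beta\le1/4$, and $k\triangleq\min\{mT,\lfloor n/3\rfloor\}$. For all $J,J_e\in(0,\infty)$ and $0<\eta\le\delta$,
\begin{equation}\label{eq:lb1}
N^*\ge\frac{k\,n^{1-1/k}}{140\,\delta}.
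\end{equation}
If $\eta\le\delta/2$, then also
\begin{equation}\label{eq:lb2}
N^*\ge10^{-6}\,k^2\,\frac{J}{J_e}\,\frac{\delta}{\eta^2}.
\end{equation}
Both bounds already hold for systems with nilpotent $A$, $x(0)=0$ and i.i.d.\ $w(t)$.
\end{theorem}
\begin{proof}
Rescale the state and the input so that $K$ has radius one and $J=1$. This preserves $J/J_e$. Let $x_f$ be the center of $K$, let $p=n-k\ge2k$, and let $\bar u$ denote the first $k$ entries of $u$.

\emph{The systems.} Define matrices $Z,Z_0$ by requiring that $Zy+Z_0a$ be the first $k$ entries of $(a,y)$, for $a\in\R^m$ and $y\in\R^k$. Given $H\in\R^{p\times k}$, $\omega>0$ and a random vector $\chi\in\R^p$, take
\[
A=\begin{bmatrix}Z&0\\HZ&0\end{bmatrix},\qquad
B=\omega\begin{bmatrix}Z_0\\HZ_0\end{bmatrix},\qquad
w(t)=\bar w+\begin{bmatrix}0\\\chi(t)\end{bmatrix},
\]
where the $\chi(t)$ are independent copies of $\chi$. Since $A$ is nilpotent, we can choose $\bar w$ with $\sum_{t<T}A^t\bar w=x_f$. With $x(0)=0$, the terminal error is
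\begin{equation}\label{eq:hard}
x-x_f=\big(\omega\bar u,\ \omega H\bar u+\chi\big).
\end{equation}

\emph{Proof of \eqref{eq:lb1}.} Fix a method that uses $N\le kn^{1-1/k}/(140\delta)$ experiments. Draw $u^\circ$ uniformly from $\{y\in\R^k:1/2\le\|y\|\le1\}$. Given $u^\circ$, let the rows $h_1,\dots,h_p$ of $H$ be independent standard Gaussian vectors conditioned on $h_j^\top u^\circ=1$.

For small $\tau>0$, put $\omega=\tau^{3/2}$ and $\chi=\chi_0-\omega(1,\dots,1)$, where $\chi_0$ is generated as follows. Its entries are first drawn independently and uniformly from $[-\tau,\tau]$. Then, with probability $4\delta$, one uniformly chosen entry is declared \emph{active} and is replaced by $\pm\sqrt{1-n\tau^2}$, with a fair sign. The input $(u^\circ,0)$ has energy at most one. Its error $(\omega u^\circ,\chi_0)$ has norm at most one, so its risk is zero.

We first show that a safe input must be close to $u^\circ$. Say that $u$ \emph{misses} row $j$ if $|h_j^\top\bar u-1|>n\sqrt\tau$. If such a row is active, then for one of the two signs the corresponding entry of \eqref{eq:hard} has magnitude greater than $\sqrt{1-n\tau^2}+n\tau^2\ge1$. Each missed row thus contributes at least $2\delta/p$ to the risk. If $R(u)\le\delta$, at least $p/2\ge k$ rows are not missed, and therefore
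\begin{equation}\label{eq:close}
\|\bar u-u^\circ\|\le n\sqrt{k\tau}/\lambda_H .
\end{equation}
Here $\lambda_H$ is the least singular value among the $k\times k$ submatrices of $H$. It is positive almost surely, and its law does not depend on $\tau$.

Next, modify the observations by deleting the term $\omega(h_j^\top\bar u-1)$ from every inactive entry $j$. Shifting a uniform law on $[-\tau,\tau]$ by $a$ moves it by at most $|a|/(2\tau)$ in total variation. Couple the original and modified experiments until they first differ. The joint law of $(u^\circ,H,\hat u)$ then changes in total variation by at most
\[
\frac{\sqrt\tau}{2}\sum_{i=1}^N\sum_{j=1}^p\E\,|h_j^\top\bar u^{(i)}-1|,
\]
where the expectation is under the original law. This tends to zero with $\tau$, by the Cauchy--Schwarz inequality, the bound $\E\|h_j\|^2\le k+3$ and the experiment budget.

A modified experiment can be simulated from the index $j$ of the active entry, if there is one, and the single number $h_j^\top\bar u$. Since $p\ge2n/3$, the probability that some row is active at least $k$ times is at most
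\[
p\binom Nk\Big(\frac{4\delta}{p}\Big)^k\le p\Big(\frac{4e\delta N}{kp}\Big)^k\le\frac18 .
\]
Condition on any other schedule of active rows, on the remaining noise, and on the internal randomness of the method. By Lemma~\ref{lem:game} in the appendix, the first $k$ entries of $\hat u$ are within distance $\gamma$ of $u^\circ$ with probability at most $1/8$, where $\gamma>0$ does not depend on $\tau$. In view of \eqref{eq:close}, the original success probability, averaged over $(u^\circ,H)$, is at most $1/4+o(1)$ as $\tau\to0$. Hence the method does not solve SMEC.

\emph{Proof of \eqref{eq:lb2}.} We adapt the hypercube argument for linear bandits \cite{shamir}. Let $\lambda=2\eta/\delta\le1$, and draw $b$ uniformly from $\{\pm1\}^k$. The first row of $H$ is $h=2\lambda b/\sqrt k$. With $y\sim\mathcal N(0,1)$, the first entry of $\chi$ equals $-1+\omega(y-\lambda)$ with probability $2\delta$, and $\sqrt\omega\,y$ otherwise. All other rows and entries vanish. By \eqref{eq:hard}, as $\omega\to0$,
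\[
R(u)\to2\delta\,\Phi(\lambda-h^\top\bar u)\quad\text{uniformly over }b\text{ and }\|u\|\le1 .
\]
Since $\Phi(-\lambda)\le1/2-0.34\lambda$ on $[0,1]$, the limit at $\bar u=b/\sqrt k$ is less than $\delta-\eta$. Fix $\omega\le\delta$ so small that the input $(b/\sqrt k,0)$ has risk at most $\delta-\eta$, and that every $u$ with $\|u\|\le1$ and $R(u)\le\delta$ satisfies $h^\top\bar u\ge0.9\lambda$.

Consider a method that solves SMEC with $N$ experiments. Let $\tilde u$ be the first $k$ entries of $\hat u$ if $\|\hat u\|\le1$, and zero otherwise. Then $\E\,b^\top\tilde u/\sqrt k\ge\frac34(0.45)-\frac14>\frac1{12}$. Let $\mu\in[-1,1]^k$ be the posterior mean of $b$. We have
\[
\E\,b^\top\tilde u\le\E\|\mu\|\le\Big(\sum_j\E|\mu_j|\Big)^{1/2},
\qquad\text{so}\qquad\frac1k\sum_j\E|\mu_j|\ge\frac1{144}.
\]
Let $\Pb_b$ be the law of the data, and let $b^j$ be $b$ with entry $j$ flipped. Then $\E|\mu_j|$ is at most the average over $b$ of the total variation distance between $\Pb_b$ and $\Pb_{b^j}$. Convexity and the chain rule for relative entropy give
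\[
\frac1k\sum_j\mathrm{KL}(\Pb_b\,\|\,\Pb_{b^j})\le(2\delta+\omega)\frac{8\lambda^2}{k^2}NJ_e\le\frac{96\eta^2NJ_e}{\delta k^2}.
\]
By the inequalities of Pinsker and Jensen, $144^{-2}\le48\eta^2NJ_e/(\delta k^2)$, which implies \eqref{eq:lb2}.
\end{proof}

\begin{corollary}[\emph{Optimal number of experiments}]\label{cor:minimax}
Let $K$ be a closed ball of positive radius, $\delta\le1/4$, $\eta=\delta/2$, $\beta=1/4$, and $\max\{3,m\}\le n\le2^{mT}$. Suppose that $J_e\ge mTJ$, or that $J_e\ge J$ and $mT\le n$. Then, for absolute constants $c_1,c_2>0$,
\[
c_1\frac{n\min\{n,mT\}}{\delta}\ \le\ N^*\ \le\ c_2\frac{n\min\{n,mT\}}{\delta}\log\frac{nT}{\delta}.
\]
\end{corollary}
\begin{proof}
In \eqref{eq:lb1} we have $k\ge\min\{n,mT\}/5$ and $n^{1/k}\le5$. For the upper bound, apply Theorem~\ref{thm:control} with $\sigma^2=J_e/d$. If $d\le n$, the unstructured version has $D_1+D_2J/\sigma^2\le3nd$. If $d>n$, the structured version has $D_1+D_2J/\sigma^2\le4n^2$.
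\end{proof}

\begin{remark}[\emph{The price of an unknown model}]
If $C$ is known, the events $\{Cu+\xi\notin K\}$ have at most $\min\{n,mT\}$ parameters. By \eqref{eq:vc}, order $\min\{n,mT\}/\delta$ experiments then suffice, up to a logarithm. In the setting of Corollary~\ref{cor:minimax}, an unknown model multiplies this count by $n$. The noise laws behind \eqref{eq:lb1} are nearly singular, so the bound does not rule out smaller counts for regular noise.\hfill$\square$
\end{remark}

\section{Convex Design and Feedback Policies}
\subsection{A Convex Program in the Raw Data}
Steps 1 and 2 can be carried out by quantifier elimination, but we do not know how to perform them efficiently. We now give a tractable alternative for a nonempty compact convex target $K$, which need not satisfy Assumption~\ref{as:target}.

We use the experimental protocol of \cite{sk}. Fixed inputs $u^{(1)},\dots,u^{(N_e)}$ are each applied $N_r$ times, giving terminal states $x^{(i,j)}=Cu^{(i)}+\xi^{(i,j)}$. Consider
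\begin{equation}\label{eq:convex}
\begin{aligned}
\min_{\lambda_i\ge0,\ z_i\in\R^n}\quad&\Big\|\sum_i\lambda_iu^{(i)}\Big\|^2\\
\text{s.t.}\quad&\sum_i\lambda_i=1,\qquad\sum_iz_i=0,\qquad
\lambda_ix^{(i,j)}+z_i\in\lambda_iK\ \text{ for all }i,j .
\end{aligned}
\end{equation}
The set $\{(\lambda,y):\lambda\ge0,\ y\in\lambda K\}$ is a closed convex cone, so this program is convex. For a ball it is a second-order cone program. Break ties lexicographically and set $\hat u=\sum_i\lambda_iu^{(i)}$.

\begin{theorem}[\emph{Convex distribution-free design}]\label{thm:convex}
Let Assumption~\ref{as:noise} hold, and let $K$ be nonempty, compact and convex.
\begin{enumerate}
\item If $N_r\ge\frac4\delta\big((n+1)N_e+\log\frac1\beta\big)$, then the probability that \eqref{eq:convex} is feasible and $R(\hat u)>\delta$ is at most $\beta$.
\item Let $u$ lie in the convex hull of the $u^{(i)}$ and satisfy $Cu+\xi^{(i,j)}\in K$ for all $i,j$. Then \eqref{eq:convex} is feasible and $\|\hat u\|\le\|u\|$.
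\end{enumerate}
\end{theorem}
\begin{proof}
For claim 2, write $u=\sum_i\lambda_iu^{(i)}$ and take $z_i=\lambda_iC(u-u^{(i)})$. These vectors sum to zero, and $\lambda_ix^{(i,j)}+z_i=\lambda_i(Cu+\xi^{(i,j)})\in\lambda_iK$.

For claim 1, we use the scenario theorem \cite{cg08,calafiore}. Minimize a linear objective over a compact convex subset of $\R^D$, subject to $N'$ i.i.d.\ closed convex constraints, with ties broken lexicographically. The probability that the program is feasible and that its solution violates a fresh constraint with probability above $\epsilon$ is at most $\sum_{i=0}^D\binom{N'}i\epsilon^i(1-\epsilon)^{N'-i}$. This sum is at most $2^De^{-N'\epsilon/2}$.

Treat repetition $j$ of all $N_e$ experiments as one constraint. Eliminate the equalities and add a bounded epigraph variable, which leaves $D\le(n+1)N_e-1$ variables. Condition on the first repetition, which confines them to a compact set. Apply the scenario theorem with $N'=N_r-1$ and $\epsilon=\delta/2$. At the solution, put
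\[
p_i=\Pb\{\lambda_i(Cu^{(i)}+\xi)+z_i\notin\lambda_iK\}.
\]
The experiments in a repetition are independent. Hence, except with probability $\beta$, feasibility implies $1-\prod_i(1-p_i)\le\delta/2$, and so $\sum_ip_i\le-\log(1-\delta/2)\le\delta$. If a single realization of $\xi$ satisfies all $N_e$ inclusions, their sum gives $C\hat u+\xi\in\sum_i\lambda_iK=K$. Therefore $R(\hat u)\le\sum_ip_i\le\delta$.
\end{proof}

With $N_e=d+1$ and fixed $\beta$, this design uses $O(nd^2/\delta)$ experiments. Unlike Theorem~\ref{thm:control}, it competes only with inputs that lie in the convex hull and succeed on every noise sample.

\subsection{Feedback Policies}
Now let each experiment record the whole trajectory $y=(x(0),\dots,x(T))=Gu+\xi$, where $\xi$ is the trajectory under zero input. The unknown matrix $G$ belongs to the linear space $\mathcal G$ of strictly causal matrices, for which $x(t)$ depends only on $u(0),\dots,u(t-1)$. A \emph{policy} is a map $u=\pi(y)$ in which $u(t)$ depends only on $x(0),\dots,x(t)$.

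For $M\in\mathcal G$, let $Y_{M,\pi}(r)$ be the unique solution of $y=M\pi(y)+r$, obtained by forward recursion. Given a set $K$ of admissible trajectories, the closed-loop risk is
$R(\pi)\triangleq\Pb\{Y_{G,\pi}(\xi)\notin K\}$.

\begin{assumption}\label{as:policy}
The policies are indexed by $\R^p$ and satisfy $\|\pi(y)\|^2\le J$ for all $y$. The value $\pi(y)$, and membership of $y$ in $K$, can be computed from $y$ and the index with at most $q$ arithmetic operations and comparisons.
\end{assumption}

This includes saturated affine feedback and saturated ReLU networks. We use one batch of $N$ white-noise experiments with dummy inputs. For $M,L\in\mathcal G$, a vector $z$, a policy $\pi$ and $a,b\in\R$, define the event
\[
E(r,v)=\Big\{\tilde y\notin K,\ \ a\,\pi(\tilde y)^\top v-\tfrac{a^2}2\|\pi(\tilde y)\|^2>b\Big\},
\qquad\text{where }\tilde y=Y_{M,\pi}(r+Lv+z).
\]
A class with $p'$ real parameters whose membership test takes $q'$ operations has VC dimension $O(p'q')$ \cite[Thm.~2.3]{gj}. Hence the class of all events $E(y-M'v,v)$ and $E(y-M'v,v')$, with $M'\in\mathcal G$, has VC dimension at most some $V$ that is polynomial in $n,m,T,p,q$. Put
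\[
\epsilon\triangleq2\sqrt{\frac{V\log(2N+1)+\log(8/\beta)}N}.
\]
Choose $\hat G\in\mathcal G$ such that $r=y-\hat Gv$ satisfies $\Ph E(r,v)\approx_{2\epsilon}\Ph E(r,v')$ for all parameter values. Then simulate each policy on the residuals:
$\hat R(\pi)\triangleq\Ph\{Y_{\hat G,\pi}(r)\notin K\}$.

\begin{theorem}[\emph{Closed-loop risk from open-loop data}]\label{thm:feedback}
Let Assumptions~\ref{as:noise} and~\ref{as:policy} hold. For every $G\in\mathcal G$ and every law of $\xi$, with probability at least $1-\beta$, such a $\hat G$ exists and all policies in the family satisfy
\[
\Big|\sqrt{\hat R(\pi)}-\sqrt{R(\pi)}\Big|\le(13+9N_s)\,\epsilon,\qquad
N_s\triangleq\Big\lceil\sqrt{J(1+2\log N)}\,/\sigma\Big\rceil .
\]
\end{theorem}
\begin{proof}
By Sauer's lemma, \eqref{eq:vc} applies with $S=(2N+1)^V$ and failure probability $\beta$. As in Lemma~\ref{lem:tests}, the matrix $G$ then passes the test, and the chosen $\hat G$ satisfies
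\begin{equation}\label{eq:fbtest}
\Pb E(r,v)\approx_{4\epsilon}\Pb E(r,v')\quad\text{for all parameter values}.
\end{equation}
Let $\Delta=G-\hat G$, so that $r=\xi+\Delta v$. Fix $\pi$ and put $f(\lambda)=\Pb\{Y_{\hat G+\lambda\Delta,\pi}(r)\notin K\}$. The choice $a=0$, $b=-1$ removes the second condition in $E$. Thus $\hat R(\pi)\approx_\epsilon f(0)$. Lemma~\ref{lem:smooth}, with $\Pi=I$ and the target $Y_{G,\pi}^{-1}(K)$, gives $f(1)\approx_{12\epsilon}R(\pi)$. It remains to show that $f(\lambda+a)\approx_{9\epsilon}f(\lambda)$ for $a=1/N_s$.

Let $M=\hat G+\lambda\Delta$, $\tilde y=Y_{M,\pi}(r)$, and
\[
\Lambda_a=\exp\Big(a\,\pi(\tilde y)^\top v-\tfrac{a^2}2\|\pi(\tilde y)\|^2\Big).
\]
By causality, the time-$t$ block of $\pi(\tilde y)$ depends only on $\xi$ and $v(0),\dots,v(t-1)$. Conditioning successively in time shows that $\E\Lambda_a=1$. It also shows that, under the law with density $\Lambda_a$, the vector $\tilde v=v-a\pi(\tilde y)$ is standard Gaussian and independent of $\xi$, whose law is unchanged. This is the discrete-time Girsanov transformation. Since
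$\tilde y=(M+a\Delta)\pi(\tilde y)+\xi+\Delta\tilde v$, we obtain
\[
\E\big[\Lambda_a\mathbf 1\{\tilde y\notin K\}\big]=f(\lambda+a).
\]
Define $\Lambda_a'$ with the same $\tilde y$, but with $v'$ in the inner product. As $v'$ is independent of $\tilde y$,
\[
\E\big[\Lambda'_a\mathbf 1\{\tilde y\notin K\}\big]=f(\lambda).
\]

Write $\min\{\Lambda_a,e\}=\int_0^e\mathbf 1\{\log\Lambda_a>\log\tau\}\,d\tau$, and likewise for $\Lambda_a'$. Then \eqref{eq:fbtest} with $L=0$, together with \eqref{eq:avg}, gives
\[
\E\big[\min\{\Lambda_a,e\}\mathbf 1\{\tilde y\notin K\}\big]\approx_{4\sqrt e\,\epsilon}
\E\big[\min\{\Lambda_a',e\}\mathbf 1\{\tilde y\notin K\}\big].
\]
To remove the truncation, put $\nu=2\log N$, so that $(\nu+1)a^2J\le1$. We have
\[
\Lambda_a^{\nu+1}\le\Lambda_{(\nu+1)a}\,e^{\nu(\nu+1)a^2J/2},
\qquad\text{and hence}\qquad
\E(\Lambda_a-e)_+\le e^{-\nu}\,\E\Lambda_a^{\nu+1}\le e^{-\nu/2}=\frac1N\le\epsilon^2 .
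\]
The same bound holds for $\Lambda_a'$. Each truncation therefore changes the square root by at most $\epsilon$. Since $4\sqrt e+2<9$, the proof is complete.
\end{proof}

Thresholding $\hat R$ as in Theorem~\ref{thm:control} certifies only policies of risk at most $\delta$. It certifies every policy in the family of risk at most $\delta-\eta$ once $N$ is of order $V(1+J/\sigma^2)\delta/\eta^2$, up to logarithmic factors.

\section{Illustrative Example}\label{sec:example}
A scalar example shows that least squares with conformal calibration has no comparable guarantee. Let $x=u+\xi$, where $\xi=\pm1$ with equal probability, and let $K=[8,12]$. The risk is zero for $u\in[9,11]$ and at least $1/2$ elsewhere. Thus $J^*(\delta)=81$ for all $\delta<1/2$.

Run the conformal method of \cite{sk} with inputs drawn uniformly from $[-1,1]$, each applied once. The least-squares estimate is $1+a$, and by symmetry $a>0$ with probability $1/2$. In that case every calibration score, and hence the empirical quantile $q$, is at most $1+a$. The calibrated program is then either infeasible or returns
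\[
\hat u=\frac{8+q}{1+a}\le\frac{9+a}{1+a}<9 .
\]
So, for every sample size, with probability at least $1/2$ the method returns no input or one of risk at least $1/2$. In contrast, take $\delta<1/2$ and $J=81$ in Theorem~\ref{thm:control}. Once \eqref{eq:N} holds, the minimum-energy point of $\hat{\mathcal F}$ is exactly $u=9$ with probability at least $1-\beta$.

\section{Conclusion}
For semialgebraic targets, SMEC can be solved from a number of experiments that depends on neither the system matrices nor the law of the additive noise. For ball targets, under the conditions of Corollary~\ref{cor:minimax}, this number is $n\min\{n,mT\}/\delta$ up to a logarithmic factor, and adaptive experiments cannot improve its order. We also obtained a convex design for compact convex targets and a risk estimate for bounded, algebraically parametrized feedback policies.

Three questions remain open. Our upper and lower bounds do not match in general when $\eta\ll\delta$ or when the experiments are weak. We do not know whether a convex program can attain the optimal number of experiments. Finally, our analysis uses independent runs, and a single-trajectory version would be useful for predictive control.

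\appendix
\begin{lemma}[\emph{Locating a common point of hidden hyperplanes}]\label{lem:game}
Let $u^\circ\in\R^k$ and $h_1,\dots,h_p$ be distributed as in the proof of \eqref{eq:lb1}. Fix a list of at most $N$ row indices in which each index occurs at most $k-1$ times. For each index $j$ in the list, in turn, a player chooses a vector $f$ as a measurable function of the earlier answers and receives $h_j^\top f$. The player then outputs a guess $\tilde u$. There is $\gamma>0$, depending only on $(N,p,k)$, such that $\Pb\{\|\tilde u-u^\circ\|<\gamma\}\le1/8$ for every list and every strategy.
\end{lemma}
\begin{proof}
We may assume that the queries to each row are orthonormal. Orthonormalization loses no information, and a redundant query can be replaced by a new direction. Let $y_i$ be the $i$th answer. Let $L_i^-$ and $L_i$ be the spans of the queries to the corresponding row before and after the $i$th query. The subspace $L_i$ is proper, and it is a function of $y_1,\dots,y_{i-1}$ alone.

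Given $u^\circ$ and the earlier answers, the component of this row orthogonal to $L_i^-+\R u^\circ$ is still standard Gaussian. Hence, if $u^\circ\notin L_i^-$, the answer $y_i$ to the query $f$ is conditionally Gaussian with standard deviation
\begin{equation}\label{eq:sd}
\operatorname{dist}(f,\,L_i^-+\R u^\circ)=\frac{\operatorname{dist}(u^\circ,L_i)}{\operatorname{dist}(u^\circ,L_i^-)}\ge\operatorname{dist}(u^\circ,L_i),
\end{equation}
where we used $\|u^\circ\|\le1$.

Choose $b\ge1$ such that the event $E_0=\{\max_j\|h_j\|\le b\}$ has probability at least $15/16$. Choose $c_k\ge1$ such that $\Pb\{\operatorname{dist}(u^\circ,L)<a\}\le c_ka$ for all $a>0$ and every fixed proper affine subspace $L$. Define a decreasing sequence by
\[
\gamma_0=1,\qquad\gamma_{i+1}=\frac{(\gamma_i/2b)^N\,\gamma_i}{16(N+1)c_k}.
\]
Let $E_i$ be the event that $E_0$ holds and $\operatorname{dist}(u^\circ,L_l)\ge\gamma_l$ for all $1\le l\le i$.

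By \eqref{eq:sd}, the law of $(u^\circ,y_1,\dots,y_i)$ restricted to $E_i$ has density at most $\gamma_i^{-N}$ with respect to the product of the law of $u^\circ$ and Lebesgue measure on $[-b,b]^i$. Therefore, for any proper affine subspace $L$ determined by $y_1,\dots,y_i$,
\[
\Pb\big(E_i\cap\{\operatorname{dist}(u^\circ,L)<\gamma_{i+1}\}\big)\le(2b/\gamma_i)^Nc_k\gamma_{i+1}\le\frac1{16(N+1)}.
\]
Apply this with $L=L_{i+1}$ at each query, and with $L=\{\tilde u\}$ at the end. Adding these at most $N+1$ terms and $\Pb(E_0^c)$ proves the claim with $\gamma=\gamma_{N+1}$.
\end{proof}

\end{document}
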